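# Sensor and Thruster Requirements for Observability of a Planar Multi-Link System with Unknown External Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and Morgansen gave conditions under which a planar chain of $N$ passively hinged links is locally observable, together with its masses and moments of inertia, when every link carries a thruster and an inertial measurement unit (IMU). We determine how much of this hardware is needed when the IMUs report in their own frames and the external forces are unknown, smooth, and allowed to be as large as the thrust. We require local observability up to heading, with a positive noise margin, at all angular velocities including zero. With $N_s$ IMUs, and $N_t$ thrusters on links without an IMU, this fails for almost every shape and parameter value unless

$$N\le \min\Big\{3N_s+2N_t-1,\ \Big\lfloor \tfrac{10N_s+4N_t-5}{3}\Big\rfloor\Big\}.$$

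For every budget with $N_s\ge4$, we construct a layout that comes within one link of this bound. It works at almost every shape, provided no link has the inertia of two point masses at its ends. In particular, if $N\ge10$ and thrusters are mounted only on links with IMUs, exactly $\lceil (N+1)/3\rceil$ IMUs are necessary and sufficient, and four thrusters are enough.

## I. INTRODUCTION

Robots modeled on salps are chains of small jet-propelled units connected by passive joints. A chain may contain dozens of units, and each sensor or thruster adds cost, wiring, and power consumption. The surrounding water also applies forces that are hard to predict and, in steady swimming, as large as the thrust. A designer therefore needs to know how many units can be left bare when those forces are not modeled.

Observability gives this question a precise form. Andrews and Morgansen [1] derived thruster conditions for local observability of the link angles, angular velocities, masses, and inertias of such a chain. Their analysis uses $N$ thrusters and $N$ IMUs, and the external forces enter as given terms of the model. Later work on pose estimation also places a thruster and a gyroscope on every link [2].

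Related results address parts of the problem. The identifiable inertial parameters of floating-base mechanisms are characterized in [3], [4] when the motion is measured. Relative motion is recovered from IMUs on adjacent links in [5], and across one unsensed link with nonparallel hinge axes in [6]. Lower bounds on sensor counts for linear Kalman filtering appear in [7]. We know of no earlier matching upper and lower bounds for the joint estimation of a chain's shape and inertial parameters.

The main contribution of this work is such a pair of bounds under unknown external forces (Theorem 4). For long chains, the attainable densities $(N_t/N,\,N_s/N)$ have a lower boundary with three corners:

$$(0,\tfrac13),\qquad(\tfrac18,\tfrac14),\qquad(\tfrac34,0).$$

The lower bound concerns chains that start at rest and allows any open-loop input and any observation time. The constructions apply at almost every shape and include chains of identical uniform rods.

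Several of our tools are established ones. Using the control vector fields while discarding the drift follows [1], and extracting extra outputs by switching an input is the principle of signal injection [8]. Our recursion is a planar form of the articulated-body recursions [9], [10]. The factorization of its solution is the block version of the classical formula for the inverse of a Jacobi matrix [11].

Sections II and III describe the system and its measurements. Section IV reduces observability to a rank condition. Section V proves the lower bound and the constructions, Section VI gives an example, and Section VII concludes.

## II. MULTI-LINK SYSTEM MODEL

We use the mechanical model of [1]. Link $i$ joins the points $i-1$ and $i$, which we call joints, including the free ends $0$ and $N$. Its center of mass (CM) is its midpoint, and the joints transmit no torque.

| Variable | Description |
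|---|---|
| $l_i>0$ | Half-length of link $i$ (known) |
| $m_i,\ j_i>0$ | Mass and moment of inertia about the CM (unknown) |
| $\theta_i$, $\ \phi_i=\theta_i-\theta_{i-1}$ | Link angle and joint angle |
| $e_i,\ n_i$ | Tangent $(\cos\theta_i,\sin\theta_i)$ and normal $(-\sin\theta_i,\cos\theta_i)$ |
| $u_i,\ d_i$ | Thrust and its direction, which is fixed and known in the link frame |
| $f_i(t)$ | External force on link $i$ (unknown) |

Thrust and external forces act at the CMs. We fix $F>0$ and assume the following:

1. Inputs are piecewise constant, with $|u_i|\le F$.
2. External forces are arbitrary smooth functions of time with $|f_i|\le F$.
3. Each link carries at most one thruster and at most one IMU.

A *layout* specifies the locations of the IMUs and the locations and directions of the thrusters. We write $N_s$ for the number of IMUs and $N_t$ for the number of thrusters on links without an IMU. The state is

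$$\mathbf x=(\zeta,\dot\theta),\qquad \zeta=(\phi_2,\dots,\phi_N,\ m_1,\dots,m_N,\ j_1,\dots,j_N).$$

Thus $\zeta$ has dimension $3N-1$. The vector of joint angles is the *shape*.

## III. IMU MEASUREMENT MODEL

An IMU at the CM of link $k$ reports $\dot\theta_k$ and the acceleration of the CM in the frame $(e_k,n_k)$. In [1], the accelerometer output is the applied force divided by the link mass, expressed in inertial axes. We use the actual acceleration, which includes the effect of the joint reactions, and express it in the sensor's axes. Rotating the chain and the external forces together then changes no measurement, which is why heading is omitted from $\mathbf x$.

Let the record $\mathbf y(t)$ consist of all IMU readings and the derivatives $\ddot\theta_k$ of the gyroscope readings. Accelerations are affine in the applied forces, so the linear and angular accelerations in $\mathbf y$ have the form

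$$G(\zeta)\,u+h(\mathbf x,f),\tag{1}$$

with $f$ expressed in the frame of link 1. Both $G$ and $h$ are analytic. We call $G$ the *step response matrix*. Since $h$ is continuous along a trajectory, switching one thruster reveals one column of $G$, whatever the external forces are.

## IV. NONLINEAR OBSERVABILITY

Two initial states are *separable* if there are a horizon $t_f$, an input, and $\epsilon>0$ such that

$$\sup_{0\le t\le t_f}|\mathbf y(t)-\mathbf y'(t)|\ge\epsilon$$

for every pair of external force histories $f,f'$ acting on the two chains. If two states are not separable, arbitrarily small measurement errors can make their records identical.

A layout is *robustly observable at* $\zeta$ if, for every $\dot\theta$, the state $(\zeta,\dot\theta)$ is separable from all other states in some neighborhood. It is *feasible* if this holds on a set of $\zeta$ of positive measure.

**Theorem 1.** *If $\operatorname{rank}dG(\zeta)=3N-1$, the layout is robustly observable at $\zeta$. If $G(\zeta)=G(\zeta')$, the states $(\zeta,0)$ and $(\zeta',0)$ are not separable. A layout is feasible if and only if $dG$ has rank $3N-1$ somewhere.*

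*Proof.* Suppose the rank is $3N-1$, so that $G$ is injective near $\zeta$, and take a different nearby state. Apply no thrust until time $\tau$. Uniformly in the external forces, $G(\zeta(\tau))-G(\zeta'(\tau))$ equals

$$G(\zeta)-G(\zeta')+O(\tau)\quad\text{if }\zeta\ne\zeta',\qquad \tau\,dG(\zeta)(\dot\zeta-\dot\zeta')+O(\tau^2)\quad\text{if }\zeta=\zeta'.$$

If $(\zeta,\dot\zeta)\ne(\zeta',\dot\zeta')$, then for a small fixed $\tau$ some fixed column of this difference is bounded away from zero. Switching on that thruster at time $\tau$ gives $\mathbf y-\mathbf y'$ a jump bounded away from zero. Otherwise the angular velocities differ by a common nonzero constant, which any gyroscope detects.

Next suppose $G(\zeta)=G(\zeta')$, and fix an input on $[0,t_f]$. Choose a smooth $\bar u$ with $|\bar u_i|\le F$ and $\|u-\bar u\|_{L^1}\le\epsilon$. In each chain, apply $f_i(t)=-\bar u_i(t)d_i(0)$ to the links with thrusters and no force to the others. The total applied force on a link with a thruster is

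$$(u_i-\bar u_i)d_i(t)+\bar u_i\,(d_i(t)-d_i(0)).$$

Starting from rest, $\Delta=|\theta-\theta(0)|+|\dot\theta|$ satisfies $\Delta(t)\le C\int_0^t(|u-\bar u|+\Delta)$ as long as $\Delta\le1$, with $C$ independent of $\epsilon$. Gronwall's inequality gives $\Delta=O(\epsilon)$ on $[0,t_f]$. In both chains the gyroscope readings are therefore $O(\epsilon)$, and the measured accelerations are $G(\zeta)(u-\bar u)+O(\epsilon)$. Since $\epsilon$ is arbitrary, the states are not separable.

Finally, by analyticity $dG$ has its maximal rank on an open set of full measure. If that rank is less than $3N-1$, the constant rank theorem gives a curve of constant $G$ through each point of this set. The last claim follows from the first two. ∎

## V. OBSERVABILITY ANALYSIS

Throughout this section we assume

$$j_i\ne m_il_i^2\quad\text{for all }i.\tag{2}$$

This costs nothing in the lower bound, because the maximal rank is attained almost everywhere. Reversing the order of the links gives a mirror image of each statement below.

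### A. State Transformation

Set $m_0=m_{N+1}=0$ and define

$$\mu_i=\frac{m_{i-1}+m_i}{2}\quad(1\le i\le N+1),\qquad c_i=\frac{4l_i^2}{j_i-m_il_i^2}\quad(1\le i\le N).$$

The only linear relation among the $\mu_i$ is $\sum(-1)^i\mu_i=0$. We will repeatedly use

$$\frac2{c_i}+\frac{m_i}2=\frac{j_i}{2l_i^2}>0.\tag{3}$$

Let $q_i\in\mathbb R^2$ be the change in acceleration of joint $i$ caused by forces $g_0,\dots,g_N$ applied at the joints. A unit thrust on link $i$ is equivalent to $g_{i-1}=g_i=d_i/2$. The changes $a_i$ and $\alpha_i$ in the linear and angular accelerations of link $i$ satisfy $a_i=(q_{i-1}+q_i)/2$ and $q_i-q_{i-1}=2l_i\alpha_in_i$. The positive definite mass form is

$$\sum_i\big(m_i|a_i|^2+j_i\alpha_i^2\big)=\sum_i\mu_i|q_{i-1}|^2+\sum_i(j_i-m_il_i^2)\alpha_i^2 .$$

Let $w_i$ have normal component $\nu_i=2l_i\alpha_i/c_i$, and let its tangential component be the multiplier of the constraint $e_i\cdot(q_i-q_{i-1})=0$. The principle of virtual work becomes

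$$w_i=w_{i-1}+\mu_iq_{i-1}-g_{i-1},\qquad q_i=q_{i-1}+c_i\nu_in_i,\qquad \nu_i=n_i\cdot w_i,\tag{4}$$

with $w_0=w_{N+1}=0$.

With $g=0$ and no boundary conditions, (4) has a four-dimensional solution space $Z$, and each step is a symplectic map of $(q,w)$. We call a solution *left* if $w_0=0$ and *right* if $w_{N+1}=0$. Write left solutions as $q_i=P_i\lambda$, where $P_0=I$. Write the response to a force $\rho$ at joint $0$ as $q_i=R_i\rho$. This is a right solution with $w_0=-\rho$, so

$$q_i=P_i\lambda+R_i\rho$$

defines coordinates $(\lambda,\rho)$ on $Z$. From now on we regard $q_i,w_i,a_i$ as linear functions on $Z$ unless forces are specified. For a thruster on link $i$, define $p_i,r_i\in\mathbb R^2$ by

$$d_i\cdot a_i=p_i\cdot\lambda+r_i\cdot\rho .$$

A thruster is *normal* if $d_i=n_i$ and *tangential* if $d_i=e_i$.

**Lemma 1.** *Every $P_i$ and $R_i$ is invertible. On left solutions, $w_k=\Lambda_kq_{k-1}$ with $\Lambda_k$ symmetric. A normal thruster has $p_k\ne0$ and $r_k\ne0$. For two normal thrusters and almost every shape, $p_k,p_{k'}$ are independent, and so are $r_k,r_{k'}$.*

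*Proof.* Summing (4) by parts for a left solution gives

$$q_{k-1}\cdot w_k=\tfrac12m_k|q_{k-1}|^2+\sum_{i<k}\big(m_i|a_i|^2+j_i\alpha_i^2\big).$$

For two left solutions it gives the corresponding symmetric bilinear identity. Hence $q_{k-1}=0$ forces $q_0=0$, and $\Lambda_k$ is symmetric with $\Lambda_k\succeq\frac12m_kI$. For a normal thruster,

$$p_k=\tfrac12c_kP_{k-1}^\top\big(\Lambda_k+2c_k^{-1}I\big)n_k .$$

The matrix multiplying $n_k$ is invertible by (3) and depends only on the angles of earlier links. If $k<k'$, turning link $k'$ therefore moves $p_{k'}$ through all directions and leaves $p_k$ fixed. Their determinant is a nonzero analytic function of the shape. The claims about $R$ and $r$ are mirror images. ∎

### B. Factorization of the Step Response

Apply a force $g$ at joint $k$. By symmetry of the mass form, the response at joint $0$ is $R_k^\top g$. Up to joint $k$ the response is a left solution, so it equals $P_iR_k^\top g$ at joints $i\le k$. By symmetry again, it equals $R_iP_k^\top g$ at joints $i\ge k$.

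For an IMU link $k$, let $P_k^-,P_k^+,R_k^-,R_k^+$ denote $P_{k-1},P_k,R_{k-1},R_k$ with values expressed in the frame of that link. The entries of $G$ for this IMU and thruster $i$ are equivalent to the responses at the two ends of the link:

$$\text{joint }k-1:\ \begin{cases}P_k^-r_i,&i\ge k,\\ R_k^-p_i,&i<k,\end{cases}\qquad\quad \text{joint }k:\ \begin{cases}P_k^+r_i,&i>k,\\ R_k^+p_i,&i\le k.\end{cases}\tag{5}$$

The tangential rows of $P_k^-$ and $P_k^+$ agree, as do those of $R_k^-$ and $R_k^+$. If link $k$ also has a thruster, $p_k$ and $r_k$ are fixed combinations of the rows of $P_k^\pm$ and $R_k^\pm$, respectively. Applying one step of (4) to the response to a force at joint $k-1$ gives

$$R_k^+(P_k^-)^\top=P_k^+(R_k^-)^\top-\operatorname{diag}(0,c_k).\tag{6}$$

Equations (5) and (6) are preserved by the change of coordinates

$$(P_i,R_i)\mapsto(P_iD,\ R_iD^{-\top}),\qquad D\in GL(2,\mathbb R).\tag{7}$$

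### C. Lower Bounds

**Theorem 2.** *Every feasible layout satisfies*

$$N\le3N_s+2N_t-1\qquad\text{and}\qquad 3N\le10N_s+4N_t-5 .$$

*Proof.* Work near a point where $dG$ has rank $3N-1$. Necessarily $N_s\ge1$.

*First inequality.* Use (4) to extend $G$ to a function of the $3N$ independent variables $(\phi,\mu,c)$. The physical values lie on a hyperplane, so the extended differential has a kernel of dimension at most one. The IMU links cut the chain into $N_s-1$ interior gaps and two end gaps, possibly empty. Consider a gap of $L$ links carrying $H$ thrusters.

An interior gap contains $L+1$ variables $\phi$, $L+1$ variables $\mu$, and $L$ variables $c$. Let link $k$ precede it. These $3L+2$ variables affect $G$ only through the affine map from $(q_k,w_k)$ to $(q_{k+L},w_{k+L+1})$, written in the frames of the two bounding links. The linear part of this map lies in the ten-dimensional group $Sp(4,\mathbb R)$, and each thruster in the gap contributes one vector in $\mathbb R^4$. Thrusters on the bounding links only shift $w_k$ and $w_{k+L+1}$ by known vectors. The gap's variables therefore support at least $3L-8-4H$ independent kernel vectors.

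An end gap contains $3L+1$ variables. At the left end they affect $G$ only through the affine relation between $w_k$ and $q_{k-1}$ at the first IMU link. This relation consists of the symmetric matrix $\Lambda_k$ and one vector in $\mathbb R^2$ per thruster. The right end is the same, so an end gap supports at least $3L-2-2H$ independent kernel vectors.

Define the excess of an interior gap as $L-2-2H$, and that of an end gap as $L-2H$. By these counts, a gap of excess $\kappa\ge1$ supports at least $3\kappa-2\ge\kappa$ kernel vectors. Different gaps have disjoint variables, so the excesses sum to at most one. Hence $N\le N_s+2(N_s-1)+2N_t+1$.

*Second inequality.* It suffices to show that $G$ is locally a smooth function of at most $10N_s+4N_t-6$ smooth functions of $\zeta$. If $N_s=1$, this holds because $G$ has at most $3(N_t+1)$ entries.

Let $N_s\ge2$. A thruster on a link without an IMU enters (5) through the four numbers in $p_i,r_i$. An IMU link, with or without a thruster, enters through ten numbers: six for $P_k^\pm$, three for the symmetric matrix $P_k^-(R_k^-)^\top$, and $c_k$. These determine $R_k^-$, and then $R_k^+$ by (6). We save four numbers by using (7) to make $P_k^-=I$ on the first IMU link.

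We save at least one more at the left end. If a thruster precedes the first IMU link $k$, its vector $r_i$ does not occur in (5). If none does, $R_k^\pm$ occur at most through $r_k$ and $R_k^+p_k$. The tangential component of the latter equals that of $P_k^-r_k$, so three numbers replace four. The mirror argument saves one number at the right end. ∎

### D. Variations of the Step Response

To prove that a layout is feasible, we must show that a first-order variation $\delta\zeta$ with $\delta G=0$ vanishes. We call a quantity *stationary* if its variation is zero. Linear functions on $Z$ are varied through their coefficients in $(\lambda,\rho)$. These coordinates may include a change (7) that varies with $\zeta$.

Give $Z$ the Poisson bracket for which $(q_0,w_0)$ are canonical coordinates. Since $R_0$ is symmetric, $(\lambda,-\rho)$ are also canonical, and they remain so under (7). The bracket is therefore fixed during a variation. The four components of $(q_i,w_i)$ in the frame of link $i$ are canonical as well. Their variation is infinitesimally symplectic, so there is a unique quadratic form $K_i$ on $Z$ such that each of these components $\chi$ satisfies

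$$\delta\chi=\{\chi,K_i\}.$$

In particular, $K_i=0$ means that all four are stationary.

The passage from link $i-1$ to link $i$ consists of a shear by $\mu_i$, a rotation of the frame by $\phi_i$, and a shear by $c_i$. These are the Hamiltonian flows of $-\frac12|q|^2$, $-q\times w$, and $\frac12\nu^2$. The first shear preserves $q\times w$. With $J_i=q_i\times w_i$, we obtain

$$K_i-K_{i-1}=\tfrac12\delta c_i\,\nu_i^2-\tfrac12\delta\mu_i\,|q_{i-1}|^2-\delta\phi_i\,J_{i-1}.\tag{8}$$

An IMU on link $k$ corresponds to the three linear functions

$$\xi_k=e_k\cdot a_k,\qquad \eta_k=n_k\cdot a_k,\qquad \beta_k=2l_k\alpha_k=c_k\nu_k .$$

If the link has a normal thruster, also put $z_k^L=p_k\times\rho$ and $z_k^R=r_k\times\lambda$. Both have zero bracket with $\eta_k=p_k\cdot\lambda+r_k\cdot\rho$. By Lemma 1, each is linearly independent of $\xi_k$. The change (7) only rescales them.

**Lemma 2.** *Suppose $\delta\eta_k=0$.*

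1. *If $\delta\xi_k=\delta\beta_k=0$, then $\delta c_k=0$ and $K_k\in\operatorname{span}(\xi_k^2)$.*
2. *Suppose link $k$ has a normal thruster, $z$ is $z_k^L$ or $z_k^R$, and $\delta\xi_k,\delta\beta_k$ vanish on $\ker z$. Then $\delta c_k=0$ and $K_k\in\operatorname{span}(\xi_k^2,z^2)$.*

*Proof.* Since $\{\eta_k,\beta_k\}=c_k$, we have $\delta c_k=\{\eta_k,\delta\beta_k\}$, which is zero in both cases. Use the coordinates $(\xi_k,\ n_k\cdot q_k,\ e_k\cdot w_k,\ \nu_k)$. The derivatives of $K_k$ in the last three coordinates are $-\delta\nu_k$, $\delta\xi_k$, and $\delta(n_k\cdot q_k)$. Each is a combination of $\delta\xi_k,\delta\eta_k,\delta\beta_k$.

In the first case these derivatives vanish, so $K_k$ depends only on $\xi_k$. In the second case the symmetric bilinear form of $K_k$ vanishes on $\ker\xi_k\times\ker z$. In any coordinates beginning with $\xi_k,z$, only its first two diagonal entries can be nonzero. ∎

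### E. Gap Analysis

If $\delta c_{k+3}=0$, equation (8) expresses $K_{k+3}-K_k$ in terms of the eight forms

$$\mathcal F_k=\big\{|q_k|^2,\ |q_{k+1}|^2,\ |q_{k+2}|^2,\ J_k,\ J_{k+1},\ J_{k+2},\ \nu_{k+1}^2,\ \nu_{k+2}^2\big\}.$$

The coefficients are nonzero constant multiples of the eight parameter variations. The quadratic forms on $Z$ have dimension ten, which leaves room for two more unknowns.

**Lemma 3.** *For almost every shape, each of the following pairs completes $\mathcal F_k$ to a basis of the quadratic forms on $Z$:*

- *(a) $\xi_k^2$ and $\xi_{k+3}^2$;*
- *(b) $\nu_k^2$ and $|q_{k-1}|^2$;*
- *(c) $\xi_k^2$ and $(z_k^L)^2$, if link $k$ has a normal thruster.*

*Proof.* By analyticity, one shape for each pair suffices. Take $n_{k+1}=(1,0)$ and $n_{k+2}=(0,1)$. Write $\mu=\mu_{k+2}$, $c=c_{k+1}$, $c'=c_{k+2}$, and use the coordinates $q_{k+1}=(X,Y)$, $U=\nu_{k+1}$, $V=\nu_{k+2}$. Then

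$$q_k=(X-cU,\,Y),\quad q_{k+2}=(X,\,Y+c'V),\quad w_{k+1}=(U,\,V-\mu Y),\quad w_{k+2}=(U+\mu X,\,V).$$

The five squares in $\mathcal F_k$ span $U^2,\ V^2,\ XU,\ YV,\ X^2+Y^2$. The other three forms satisfy

$$J_{k+1}=XV-\mu XY-YU,\qquad J_{k+1}-J_k=cU(V-\mu Y),\qquad J_{k+1}-J_{k+2}=c'V(U+\mu X).$$

The eight forms are thus independent. Modulo their span,

$$Y^2\equiv-X^2,\qquad UV\equiv\mu YU,\qquad XV\equiv-YU,\qquad XY\equiv-\tfrac2\mu YU .$$

We write classes in the quotient as pairs in the basis $(X^2,YU)$. For a unit vector $v=(v_1,v_2)$, put $Q=v\cdot q_k$ and $W=v\cdot w_{k+1}$. Expanding gives

$$Q^2\equiv(v_1^2-v_2^2,\ -2\sigma v_1v_2),\qquad QW\equiv(\mu v_2^2,\ 2v_1v_2),\qquad W^2\equiv(-\mu^2v_2^2,\ 0),\tag{9}$$

where $\sigma=(c/\mu)(\mu+2/c)$ is nonzero by (3).

(a) Take $e_k=v=(1,1)/\sqrt2$ and $e_{k+3}=(1,0)$. Then $\xi_k^2=Q^2\equiv(0,-\sigma)$ and $\xi_{k+3}^2=X^2\equiv(1,0)$.

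(b) Take $n_k=v$ and $M=\mu_{k+1}$. Then $\nu_k=W-MQ$ and $|q_{k-1}|^2=|q_k|^2-2c_k\nu_kQ+c_k^2\nu_k^2$. In the quotient, the pair has the same span as $\nu_kQ$ and $\nu_kW$. As $v\to(1,0)$, equation (9) gives

$$\nu_kQ\equiv\big(-M+O(v_2^2),\ O(v_2)\big),\qquad \nu_kW\equiv\big(O(v_2^2),\ -2Mv_1v_2\big).$$

The determinant is $2M^2v_2+O(v_2^3)$, which is nonzero for small $v_2\ne0$.

(c) Take $e_1=\dots=e_k=v=(1,1)/\sqrt2$. Tangential and normal components decouple on these links, so $p_k$ is parallel to $n_k$. Hence $z_k^L$ is a nonzero multiple of $v\cdot w_0=W-MQ$, where now $M=\mu_1+\dots+\mu_{k+1}$. The first component of $(W-MQ)^2$ is $-\mu^2/2-M\mu\ne0$, whereas $\xi_k^2\equiv(0,-\sigma)$. ∎

### F. Thruster Analysis

We describe layouts by words, with one letter per link. The letter $\mathsf o$ is a bare link, $\mathsf S$ has an IMU, and $\mathsf E$ has an IMU and a normal thruster. The letters $\mathsf T_\parallel$ and $\mathsf T_\perp$ have only a tangential or a normal thruster.

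**Lemma 4.** *Number a block of links $1,2,\dots$. Suppose that $K_0=0$ on the preceding link and that $d_i\cdot a_i$ is stationary for every thruster in the block. For almost every shape:*

1. *In the block $\mathsf T_\perp$, the variables $\mu_1,\phi_1,c_1$ are stationary.*
2. *In the block $\mathsf{oT}_\parallel$, the variables $\mu_1,\phi_1,c_1,\phi_2$ are stationary.*
3. *In the block $\mathsf{oT}_\parallel\mathsf T_\perp\mathsf T_\perp$, all twelve variables $\mu_i,\phi_i,c_i$ are stationary.*

*Proof.* Put $B_i=c_i/2$ and $A_i=1+\mu_iB_i$. Both are nonzero, the latter by (3), and

$$\eta_i=n_i\cdot(A_iq_{i-1}+B_iw_{i-1}).$$

1\) In the frame of link $0$, the vectors $A_1n_1$ and $B_1n_1$ are stationary. Hence so are $\phi_1,c_1,\mu_1$.

2\) In the same frame, $\xi_2=(e_2+\mu_1b)\cdot q_0+b\cdot w_0$, where $b=c_1(e_2\cdot n_1)n_1$. Assume $\sin\phi_2\ne0$. Then $\delta b=0$ gives $\delta\phi_1=0$. Next, $\delta\phi_2\,n_2+\delta\mu_1\,b=0$ gives $\delta\phi_2=\delta\mu_1=0$. Finally, $\delta b=0$ gives $\delta c_1=0$.

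3\) By part 2, $q_1$ and $w_1$ are stationary in the frame of link $2$, which we use as the $x,y$ axes. The conditions $\delta\eta_3=\delta\eta_4=0$ are eight linear equations in the eight remaining variations. It suffices to show that they are nonsingular at one shape. Take $n_3=(v_1,v_2)$ with $v_1v_2\ne0$, and $n_4=e_3=(v_2,-v_1)$.

Write $q=q_2$, $w=w_2$, and $\gamma=\delta c_2-c_2^2\delta\mu_2$. By (4),

$$\delta w=\delta\mu_2\,(q-c_2w^yn_2),\qquad \delta q=(c_2\delta\mu_2\,q^y+\gamma w^y)\,n_2 .$$

Let superscripts $e,n$ denote components along $e_3,n_3$, so that $q^y=v_2q^n-v_1q^e$ and likewise for $w$. The coefficients of $q^e$ and $w^e$ in $\delta\eta_3=0$ give

$$v_1v_2c_2\,\delta\mu_2=-\delta\phi_3,\qquad v_1v_2A_3\,\gamma=-2B_3\,\delta\phi_3 .\tag{10}$$

Modulo the span of $q^e$ and $w^e$, it follows that

$$\delta(q^e)\equiv(\delta\phi_3-v_1v_2c_2\delta\mu_2)q^n-v_1v_2\gamma w^n=\frac{2\delta\phi_3}{A_3}\eta_3,$$

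$$\delta(w^e)\equiv(\delta\phi_3+v_1v_2c_2\delta\mu_2)w^n=0 .$$

Now $e_3\cdot q_3=q^e$, $\ e_3\cdot w_3=w^e+\mu_3q^e$, and $\eta_3=n_3\cdot q_3-B_3\nu_3$. Therefore

$$0=\delta\eta_4\equiv\frac{2(A_4+B_4\mu_3)}{A_3}\,\delta\phi_3\,(n_3\cdot q_3-B_3\nu_3)+\delta\phi_4\,(A_4\,n_3\cdot q_3+B_4\nu_3).$$

By (3), $A_4+B_4\mu_3=B_4(2/c_4+\mu_4+\mu_3)\ne0$. The two linear forms on the right are independent modulo $q^e,w^e$, because

$$B_4+B_3A_4=B_3B_4\Big(\frac{j_3}{2l_3^2}+\frac{j_4}{2l_4^2}\Big)\ne0 .$$

Thus $\delta\phi_3=0$, and (10) gives $\delta\mu_2=\delta c_2=0$. Hence $K_2=0$, and two applications of part 1 finish the proof. ∎

### G. Observable Layouts

Consider the layouts

$$[\mathsf o]\ \ \mathsf{EooE}\ \ \mathsf{ooS}\ \ \mathcal W\ \ \mathsf{ooE},\tag{11}$$

where the initial bare link is optional and $\mathcal W$ is any concatenation, possibly empty, of the blocks

$$\mathsf S,\qquad \mathsf{ooS},\qquad \mathsf T_\perp,\qquad \mathsf{oT}_\parallel\mathsf T_\perp\mathsf T_\perp,\qquad \mathsf{oT}_\parallel\mathsf{ooSooS}.$$

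After forming the word, replace its last $\mathsf S$ by $\mathsf E$. There are then four $\mathsf E$ links, at positions $k_1<k_2<k_3<k_4=N$. They are the first two and the last two IMU links.

**Theorem 3.** *For all lengths, masses, and inertias satisfying (2), every layout (11) is robustly observable at almost every shape.*

*Proof.* Exclude the finitely many null sets of shapes arising from Lemmas 1, 3, and 4 and their mirror images. Let $\delta G=0$. By Theorem 1, it suffices to prove $\delta\zeta=0$.

*Step 1: the factors of $G$.* Use (7) to make the independent vectors $r_{k_3},r_{k_4}$ stationary. Equation (5) gives the following, in order, where $k$ ranges over IMU links.

- The matrices $P_k^\pm$ for $k<k_3$, and $P_{k_3}^-$, are stationary. Hence so are the independent vectors $p_{k_1},p_{k_2}$.
- The matrices $R_k^\pm$ for $k>k_2$, and $R_{k_2}^+$, are stationary.
- Since $P_{k_1}^-$ and $R_{k_4}^+$ are stationary and invertible, every $r_i$ and $p_i$ is stationary.

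Thus $d_i\cdot a_i$ is stationary for every thruster. The functions $\xi_k,\eta_k,\beta_k$ are stationary on all IMU links with $k_2\le k\le k_3$. On links $k_2$ and $k_3$ this holds because $\eta_k$ and the acceleration of one end determine all three. Lemma 2 gives

$$\delta c_k=0,\qquad K_k\in\operatorname{span}(\xi_k^2)\tag{12}$$

on these links.

On link $k_1$, the quantities $P^+_{k_1}$, $p_{k_1}$, and $R^+_{k_1}p_{k_1}$ are stationary. The variation of $q_{k_1}$ in the link frame therefore vanishes on $\ker z_{k_1}^L$. Lemma 2 and the mirror argument give $\delta c_{k_1}=\delta c_N=0$ and

$$K_{k_1}\in\operatorname{span}\big(\xi_{k_1}^2,(z_{k_1}^L)^2\big),\qquad K_N\in\operatorname{span}\big(\xi_N^2,(z_N^R)^2\big).\tag{13}$$

*Step 2: the first two gaps.* Sum (8) from link $k_2+1$ to link $k_2+3$. By (12) and Lemma 3(a), every variation in the sum vanishes, and $K_{k_2}=K_{k_2+3}=0$. By (13) and Lemma 3(c), the same holds between $k_1$ and $k_2$, and $K_{k_1}=0$.

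*Step 3: the blocks.* Suppose $K=0$ on the link before a block of $\mathcal W$, and number the block's links from $1$. We show that all its variables are stationary. Equation (8) then gives $K=0$ on its last link, so the argument continues with the next block.

- For $\mathsf S$, use (8), (12), and the independence of $|q_0|^2,\ J_0,\ \xi_1^2$.
- For $\mathsf{ooS}$, use (12) and Lemma 3(a).
- For the two blocks without IMUs, use Lemma 4.
- For $\mathsf{oT}_\parallel\mathsf{ooSooS}$, Lemma 4 makes link 1 and $\phi_2$ stationary, so $K_1=0$. By (12) and Lemma 3(a), the variables of links 6 to 8 are stationary and $K_5=K_8=0$. The identity $K_5-K_1=0$ is now a linear relation among $\mathcal F_2$, $\nu_2^2$, and $|q_1|^2$. By Lemma 3(b), the remaining variations vanish.

*Step 4: the ends.* We have $K_{N-3}=0$. Equation (13) and the mirror image of Lemma 3(c) show that the last gap is stationary and $K_N=0$. On the plane $\lambda=0$ we have $w_N=-\mu_{N+1}q_N$, so $\delta\mu_{N+1}=0$. Working backward from $m_N=2\mu_{N+1}$ gives $\delta m_i=0$, and then $\delta j_i=0$, for all $i\ge k_1$. This completes the proof if $k_1=1$.

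If $k_1=2$, then $K_2=0$ and $\delta c_2=0$ make $\Lambda_2$ stationary in the frame of link $2$. From (4),

$$\Lambda_2-\tfrac12m_2I=m_1\,e_1e_1^\top+\frac{m_1j_1}{j_1+m_1l_1^2}\,n_1n_1^\top .$$

The two eigenvalues are distinct, so they and their eigendirections are stationary. Hence $\delta m_1=\delta j_1=\delta\phi_2=0$. ∎

Combining Theorems 2 and 3 gives the main result.

**Theorem 4.** *Under the model of Sections II and III, let $N^*$ be the greatest number of links in a feasible layout with $N_s\ge4$ IMUs and $N_t\ge0$ thrusters on links without an IMU. Put*

$$\bar N=\min\Big\{3N_s+2N_t-1,\ \Big\lfloor\frac{10N_s+4N_t-5}{3}\Big\rfloor\Big\}.$$

1. *We have $\bar N-1\le N^*\le\bar N$, and $N^*=\bar N$ if $2N_t\le N_s-4$.*
2. *If $N\ge10$ and $N_t=0$, the least number of IMUs in a feasible layout is exactly $\lceil(N+1)/3\rceil$.*

*The layouts constructed for these claims use $N_t+4$ thrusters in total. They are robustly observable at almost every shape for all parameters satisfying (2).*

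*Proof.* Theorem 2 gives necessity in both parts.

For part 1, let $b=\min\{N_t,\lfloor(N_s-4)/2\rfloor\}$. Include the initial bare link in (11). Form $\mathcal W$ from $b$ eight-link blocks and $N_s-4-2b$ blocks $\mathsf{ooS}$. Place the remaining $N_t-b$ thrusters in four-link blocks and at most two blocks $\mathsf T_\perp$. The number of links is

$$N=3N_s-1+2b+\big\lfloor\tfrac43(N_t-b)\big\rfloor .$$

If $2N_t\le N_s-4$, this equals $3N_s+2N_t-1$. Otherwise $2b\ge N_s-5$, so $N\ge\lfloor(10N_s+4N_t-8)/3\rfloor\ge\bar N-1$.

For part 2, the same construction gives $N=3N_s-1$. Omitting the initial bare link gives $3N_s-2$. For $N_s\ge5$, keeping that link and replacing one block $\mathsf{ooS}$ of $\mathcal W$ by $\mathsf S$ gives $3N_s-3$. These cases cover every $N\ge10$. ∎

Adding a thruster only adds a column to $G$. Part 2 therefore also gives the exact minimum number of combined thruster and IMU units, the hardware that [1] places on all $N$ links.

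## VI. EXAMPLE LAYOUTS

Consider 35 identical uniform rods. They have $j_i=m_il_i^2/3$, so (2) holds. Full instrumentation uses 35 IMUs and 35 thrusters. Each layout below has the form (11) with the initial bare link, and is robustly observable at almost every shape.

| $\mathcal W$ | IMUs | $N_t$ | Total thrusters | $\bar N$ |
|---|---|---|---|---|
| $(\mathsf{ooS})^8$ | 12 | 0 | 4 | 35 |
| $(\mathsf{oT}_\parallel\mathsf{ooSooS})^3$ | 10 | 3 | 7 | 35 |
| $(\mathsf{oT}_\parallel\mathsf T_\perp\mathsf T_\perp)^6$ | 4 | 18 | 22 | 35 |

In each row, lowering either $N_s$ or $N_t$ while keeping the other fixed violates Theorem 2, however the hardware is rearranged. Repeating the three blocks gives the three limiting densities stated in the introduction.

## VII. CONCLUSIONS

For unknown external forces as large as the thrust and at least four IMUs, we determined to within one link the longest chain that a given hardware budget can make robustly observable. When thrusters are mounted only with IMUs, about two thirds of the instrumentation in [1] can be removed, and no more.

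The constructions give local uniqueness outside a null set of shapes. We have not characterized that set or bounded the conditioning of $dG$. The lower bound relies on external forces that can hold a resting chain nearly still, so a known force model or guaranteed large motions may permit less hardware. Closing the remaining one-link gap and extending the count to spatial chains are natural next steps.
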